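# Distributed Parameter Estimation with Stochastic DREM and Slowly Varying Regressors: The Minimax Rate and a Threshold at 2d−3 Derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yan and Ishii estimate a $d$-dimensional parameter in a sensor network by applying dynamic regressor extension and mixing (DREM) to $d$ consecutive samples and treating the resulting scalar regressions separately. We determine how far their excitation condition can be relaxed for deterministic regressors of Hölder smoothness $s>d-1$ that move at a slowly varying, non-increasing speed $\tau(k)$. The determinants are assumed to be cooperatively exciting at their natural size $\tau^{d(d-1)/2}$, so $\tau\equiv1$ is the original setting. Consider estimators that compute each entry from its own scalar regressions, under white Gaussian noise. For large enough class constants, and after a transient, their minimax mean-square error has order
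$$\Big(1+\sum_{t\le k}\tau(t)^{2\sigma}\Big)^{-1},\qquad \sigma=\max\{2d-3-s,0\}.$$
The lower bound allows nonlinear processing at a fusion center. A diffusion algorithm attains it on jointly connected digraphs, which need not be balanced. The raw measurements always permit the rate $1/k$. Hence the reduction to scalar problems preserves this rate for all speed profiles exactly when $s\ge2d-3$. Below the threshold it can destroy consistency.

## 1 Introduction

The DREM procedure of Aranovskiy et al. (2017) turns a regression with $d$ unknowns into $d$ scalar regressions. Their common regressor $\delta(k)$ is a determinant. Without noise, the scalar gradient estimator converges exactly when $\sum_k\delta(k)^2=\infty$ (Ortega et al., 2021). Bounded disturbances are treated by Wang et al. (2020) and by Glushchenko and Lastochkin (2023), and noise-free networks by Matveev et al. (2022).

Yan and Ishii (2023a,b) brought Gaussian noise into the distributed problem. Their second paper, which is our starting point, feeds the scalar regressions from overlapping windows of $d$ consecutive samples into a diffusion algorithm. It obtains mean-square convergence on balanced, jointly connected digraphs under a cooperative persistent excitation (PE) condition on the determinants.

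Consecutive samples are nearly parallel when a signal is sampled quickly or a mobile sensor slows down. If a smooth regressor moves by $\tau$ per step, then $\delta=O(\tau^{d(d-1)/2})$, and solving one window amplifies the noise at least as much as $d-1$ numerical differentiations. Cooperative PE therefore fails as $\tau\to0$, even though the data may remain fully informative. We ask what any algorithm built on these scalar regressions can achieve in this regime. For deterministic regressors of smoothness $s>d-1$, under a rescaled cooperative PE condition, the answer has three parts.

(1) Call an estimator *decoupled* if it computes each entry of the parameter from that entry's scalar regressions alone. When the constants of the regressor class are large enough, every decoupled estimator has worst-case mean-square error at least $c/\Lambda(k)$, where $\Lambda(k)=1+\sum_{t\le k}\tau(t)^{2\sigma}$. The proof hides a small ripple in the regressors without changing any determinant.

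(2) A decoupled diffusion algorithm that knows the speed profile and the class attains this bound after a transient. It sends $d+1$ numbers per step and needs no weight balance. Thus $\sum_t\tau(t)^{2\sigma}=\infty$ is necessary and sufficient for decoupled estimation to be consistent on the class. The original update needs $\sum_t\tau(t)^{d(d-1)}=\infty$.

(3) Averaging the raw samples before mixing gives the rate $1/k$ on the same class. The loss for $s<2d-3$ is therefore caused by the reduction to scalar problems.

We know of no earlier minimax lower bound for these scalar regressions. The weights in our algorithm are a scalar version of those in the distributed least squares of Xie et al. (2021), which is not decoupled and exchanges matrices. Table 1 compares the closest DREM results.

| Work | Excitation | Network | Result |
|---|---|---|---|
| Ortega et al. (2021) | $\sum\delta^2=\infty$ | One sensor | Convergence without noise |
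| Yan and Ishii (2023b) | Cooperative PE | Balanced, jointly connected | Mean-square convergence |
| This paper | Cooperative PE at speed $\tau$, smoothness $s>d-1$ | Jointly connected | Rate $1/\Lambda(k)$, minimax among decoupled estimators |

*Table 1. Comparison with earlier DREM results.*

Section 2 sets up the model and Section 3 gives the algorithm. Section 4 proves both bounds, Section 5 works out two examples, and Section 6 concludes.

*Notations:* A prime denotes transposition, $v^\ell$ is the $\ell$-th entry of $v$, and $x_+=\max\{x,0\}$. We write $\nabla z(t)=z(t)-z(t-1)$. Positive constants $c,C$ may depend on the fixed numbers $n,d,s,B,T,\omega,\kappa,\underline a,h,R_i$ introduced below. They never depend on $\tau$, $k$, $\theta$, or the particular regressors and graphs.

## 2 Problem Formulation

### 2.1 Preliminaries on graph theory

There are $n$ sensors. Their digraph at time $k$ is described by a deterministic row-stochastic matrix $A(k)=[a_{il}(k)]$. For $l\ne i$, we have $a_{il}(k)>0$ exactly when sensor $i$ hears sensor $l$.

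### 2.2 Distributed parameter estimation problem

Sensor $i$ observes
$$y_i(k)=\theta'\phi_i(k)+w_i(k),\qquad k\ge1-d. \tag{1}$$
Here $\theta\in\mathbb R^d$ with $d\ge2$, and the regressors are deterministic. The noises $w_i(k)\sim\mathcal N(0,R_i)$, $R_i>0$, are independent over sensors and time.

A *speed profile* is a non-increasing function $\tau:\mathbb R\to(0,1]$ such that $1/\tau$ is 1-Lipschitz. Examples are constants and $(1+t_+)^{-\beta}$ with $0\le\beta\le1$. A profile changes by a bounded factor over any bounded number of steps, and over any interval $[t,t+O(1/\tau(t))]$.

Fix $s>d-1$ and put $p=\lceil s\rceil-1$. The regressors have *smoothness $s$ at speed $\tau$* if they extend to $C^p$ functions on $\mathbb R$ with
$$|\phi_i^{(r)}(t)|\le B\tau(t)^r\quad(0\le r\le p),\qquad |\phi_i^{(p)}(u)-\phi_i^{(p)}(t)|\le B\tau(t)^s(u-t)^{s-p}\quad(u\ge t). \tag{2}$$
For constant $\tau$, this describes a Hölder-smooth signal sampled with period $\tau$. Throughout,
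$$D=\frac{d(d-1)}2,\qquad \sigma=(2d-3-s)_+,\qquad \Lambda(k)=1+\sum_{t=0}^k\tau(t)^{2\sigma}.$$

## 3 Estimation Algorithm Design

### 3.1 Stochastic DREM and decoupled estimators

Following Yan and Ishii (2023b), let $\Phi_i(k)$ have rows $\phi_i(k)',\dots,\phi_i(k-d+1)'$. Set
$$\delta_i(k)=\det\Phi_i(k),\qquad \bar y_i(k)=\operatorname{adj}(\Phi_i(k))\operatorname{col}(y_i(k),\dots,y_i(k-d+1)),$$
and define $\bar w_i(k)$ in the same way from $w_i$. Then
$$\bar y_i^\ell(k)=\delta_i(k)\theta^\ell+\bar w_i^\ell(k). \tag{3}$$
Row operations give
$$\delta_i(k)=(-1)^D\det\big[\nabla^r\phi_i(k)'\big]_{r=0}^{d-1}. \tag{4}$$
By Cramer's rule, $\bar w_i^\ell(k)$ is the right side of (4) with column $\ell$ replaced by $(\nabla^rw_i(k))_r$.

**Definition 1.** An estimator is *decoupled* if, for each $\ell$ and $k$, its estimate $\hat\theta^\ell(k)$ is a measurable function of
$$\{(\delta_i(t),\bar y_i^\ell(t)):1\le i\le n,\ 0\le t\le k\}.$$
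The function may depend on $\ell$, $k$, the profile, the graphs and all constants of the problem.

Both algorithms of Yan and Ishii (2023b) are decoupled. So is any replacement of their combination and adaptation steps that uses only (3) and treats the entries separately.

### 3.2 The proposed algorithm

Fix $\kappa\in(0,1]$. Divide time into blocks $\mathcal T_j=\{k_j,\dots,k_{j+1}-1\}$, where
$$k_0=0,\qquad \tau_j=\tau(k_j),\qquad m_j=\lceil\kappa/\tau_j\rceil,\qquad k_{j+1}=k_j+m_j.$$
Then $m_j\le2/\tau_j$ and $\tau_j/3\le\tau_{j+1}\le\tau_j$.

Let $\chi_j$ be the probability vector on $\mathcal T_j$ proportional to $[(t-k_j+1)(k_{j+1}-t)]^{d-1}$, extended by zero. Define
$$(\tilde\delta_i(j),\tilde y_i(j),\tilde w_i(j))=\tau_j^{-D}\sum_t\chi_j(t)\,(\delta_i(t),\bar y_i(t),\bar w_i(t)),\qquad g_j=\tau_j^{2\sigma-1}.$$
Thus $\tilde y_i(j)=\tilde\delta_i(j)\theta+\tilde w_i(j)$.

**Algorithm 1.** Start from $v_i(0)=1$ and $\hat\theta_i(0)=0$. At time $k$, sensor $i$ performs two steps.

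1. *Combination:*
$$\bar v_i=\sum_la_{il}(k)v_l(k),\qquad \bar\theta_i=\bar v_i^{-1}\sum_la_{il}(k)v_l(k)\hat\theta_l(k).$$
2. *Adaptation:* If $k$ is the last instant of $\mathcal T_j$, set
$$v_i(k+1)=\bar v_i+g_j\tilde\delta_i(j)^2,\qquad \hat\theta_i(k+1)=\bar\theta_i+\frac{g_j\tilde\delta_i(j)}{v_i(k+1)}\big(\tilde y_i(j)-\tilde\delta_i(j)\bar\theta_i\big).$$
Otherwise set $v_i(k+1)=\bar v_i$ and $\hat\theta_i(k+1)=\bar\theta_i$.

The algorithm is decoupled, and the block sums can be accumulated online.

## 4 Performance Analysis

### 4.1 Excitation condition and assumptions

By (2) and (4), $|\delta_i(k)|\le C\tau(k)^D$. We ask that the network reach this size once per unit of distance travelled.

**Definition 2.** The class $\mathcal C(\tau)$ consists of the regressor families that satisfy (2) and
$$\sum_{k\le t<k+T/\tau(k)}\ \sum_{i=1}^n\delta_i(t)^2\ \ge\ \omega\,\tau(k)^{2D-1}\qquad\text{for all }k\ge0. \tag{5}$$

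For $\tau\equiv1$, every bounded sequence satisfies (2) for some $B$, and (5) is the cooperative PE condition of Yan and Ishii.

**Assumption 1.**

1. The diagonal entries and all nonzero entries of $A(k)$ are at least $\underline a>0$.
2. The union of the digraphs over each interval $[k,k+h]$ is strongly connected.
3. The regressors belong to $\mathcal C(\tau)$.

### 4.2 Properties of the averaged regression

The first lemma is standard; compare Nedić and Ozdaglar (2009).

**Lemma 1.** *Under Assumption 1, let $H=(n-1)(h+1)$. If $k-t\ge H$, all entries of $A(k-1)\cdots A(t)$ are at least $\underline a^H$.*

*Proof.* The set reached from a given sensor never shrinks. Until it contains all sensors, it grows in every $h+1$ steps. This proves the claim for $H$ factors. Further stochastic factors on the left preserve it. □

**Lemma 2.** *For regressors in $\mathcal C(\tau)$ and $\kappa\le\kappa_0(n,d,s,B,T,\omega)$, let $L=\lceil T/\kappa\rceil$. Among any $L$ consecutive blocks there is a block $j$, with a sensor $i$, such that $|\tilde\delta_i(j)|\ge c$. For the same $i,j$, we have $|\det M|\ge c$ whenever, for $r=0,\dots,d-1$, row $r$ of $M$ is a convex combination of the vectors $\tau_j^{-r}\nabla^r\phi_i(t)'$, $t\in\mathcal T_j$.*

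*Proof.* For $r\le p$,
$$\nabla^r\phi_i(t)=\int_{[0,1]^r}\phi_i^{(r)}(t-x_1-\dots-x_r)\,dx. \tag{6}$$
Two instants of $\mathcal T_j$ differ by less than $\kappa/\tau_j$. So the vectors in the statement are bounded, and they vary over the block by at most $C\kappa^\gamma$, where $\gamma=\min\{1,s-d+1\}$. Any two determinants of the stated form therefore differ by at most $C_0\kappa^\gamma$, with $C_0$ independent of $\kappa$.

Apply (5) at the start $k$ of the $L$ blocks. Its window lies inside these blocks and has at most $(T+1)/\tau(k)$ instants. Hence some $i$, $j$ and $t\in\mathcal T_j$ satisfy
$$|\delta_i(t)|\ge c_0\tau(k)^D\ge c_0\tau_j^D,\qquad c_0^2=\frac{\omega}{n(T+1)}.$$
Choose $\kappa_0$ with $C_0\kappa_0^\gamma\le c_0/2$. By (4), all the determinants for this pair $i,j$ have the same sign and modulus at least $c_0/2$. Finally, $(-1)^D\tilde\delta_i(j)$ is an average of such determinants. □

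The next lemma shows that the noises of overlapping windows largely cancel. Moving differences from the noise onto a taper is the modulating-function idea of Shinbrot (1957). Here the differences also fall on the cofactors, which produces the number $2d-3$.

**Lemma 3.** *Under (2), $\mathbb E|\tilde w_i(j)|^2\le C/g_j$.*

*Proof.* Fix $i,j,\ell$. Expansion along column $\ell$ gives
$$\bar w_i^\ell(t)=\sum_{r=0}^{d-1}M_r(t)\nabla^rw_i(t).$$
The cofactor $M_r$ is a signed sum of products, each containing one entry of $\nabla^b\phi_i$ for every $b\in\{0,\dots,d-1\}\setminus\{r\}$. By summation by parts, the coefficient of $w_i(t)$ in $\tilde w_i^\ell(j)$ is
$$\tau_j^{-D}\sum_{r=0}^{d-1}(-1)^r\nabla^r(\chi_jM_r)(t+r). \tag{7}$$

Within a bounded number of steps of $\mathcal T_j$,
$$|\nabla^e\chi_j|\le C\tau_j^{1+e}\quad(e\le d-1),\qquad |\nabla^e\phi_i|\le C\tau_j^{\min\{e,s\}}\quad(e\le2d).$$
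The first bound holds because $(x(1-x))_+^{d-1}$ has a Lipschitz derivative of order $d-2$. The second follows from (2) and (6) for $e\le p+1$, and from the triangle inequality for larger $e$.

Expand $\nabla^r(\chi_jM_r)$ by the discrete product rule. A typical term places $e$ differences on $\chi_j$ and $e_b$ further differences on the factor $\nabla^b\phi_i$, where $e+\sum_{b\ne r}e_b=r$. Its modulus is at most
$$C\tau_j^{1+D-E},\qquad E=\sum_{b\ne r}(b+e_b-s)_+.$$
Suppose the summand with index $b_0$ is positive. Every other summand is at most $e_b$, because $b<s$. Hence $E\le b_0+r-s$. Since $b_0$ and $r$ are *distinct* elements of $\{0,\dots,d-1\}$, we get $E\le2d-3-s$. So $E\le\sigma$ in all cases.

Thus (7) is $O(\tau_j^{1-\sigma})$, and it is nonzero at $O(1/\tau_j)$ instants. The variance is $O(\tau_j^{1-2\sigma})$. □

### 4.3 Regressors with a hidden ripple

Put $q=d-2$. The next lemma bounds the information about a shift in a noise sequence with slightly random coefficients. Its proof is a finite-dimensional form of Malliavin's integration by parts (Nualart, 2006). We also use the inequality of Carbery and Wright (2001): a nonzero polynomial $\Gamma$ of degree at most $r$ in a nondegenerate Gaussian vector satisfies
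$$\mathbb P\big(|\Gamma|\le z(\mathbb E\Gamma^2)^{1/2}\big)\le Crz^{1/r},\qquad z>0. \tag{8}$$

**Lemma 4.** *Let $w_u\sim\mathcal N(0,R)$, and let $b_u$ have density $\cos^2(\pi b/2)$ on $[-1,1]$, all independent. For $0<\varepsilon\le1/2$, put*
$$Q_u=1+\varepsilon b_u,\qquad N_u=\nabla^qw_u,\qquad O_u=Q_{u-1}N_u-Q_uN_{u-1}.$$
*Let $J=2d(6d+1)$. For each $t$ there is a function $Z_t$ of $(w_u,Q_u)_{t-d\le u\le t+J+d}$ such that $\mathbb EZ_t=0$, $\mathbb EZ_t^2\le C(d,R)\varepsilon^{-2}$, and*
$$\mathbb E_x\big[\partial_1f(O_t,\dots,O_{t+J+d-2})\big]=\mathbb E_x\big[f(O_t,\dots,O_{t+J+d-2})Z_t\big]. \tag{9}$$
*Here $\mathbb E_x$ integrates over $x=(w_u,Q_u)_{t\le u<t+J}$. For almost every value of the other variables, (9) holds for all bounded $C^1$ functions $f$ with bounded gradient.*

*Proof.* Take $t=1$. Let $K$ be the $(J+d-1)\times2J$ Jacobian of $(O_1,\dots,O_{J+d-1})$ with respect to $x$. Let $\mu^2$ be the least eigenvalue of $KK'$, with $\mu\ge0$. We first show that
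$$\mathbb E[\mu^{-4}\mid Q]\le C\qquad\text{whenever all }Q_u\in[1/2,3/2]. \tag{10}$$

The column of $K$ for $w_u$ is supported on rows $u,\dots,u+d-1$. Its first and last entries there are $Q_{u-1}$ and $\pm Q_{u+d-1}$. The column for $Q_u$ is $N_{u+1}\mathbf e_{u+1}-N_{u-1}\mathbf e_u$.

For $a=2d,4d,\dots,12d^2$, let $\Gamma_a$ be the maximal minor formed by all $w$-columns and the columns for $Q_a,\dots,Q_{a+d-2}$. Given $Q$, it is a polynomial of degree $d-1$ in $N_{a-1},\dots,N_{a+d-1}$.

The monomial $N_{a+1}\cdots N_{a+d-1}$ has the largest possible sum of indices. It arises only by choosing $N_{u+1}\mathbf e_{u+1}$ in every $Q$-column. Up to sign, its coefficient is therefore the determinant of the $w$-columns with rows $a+1,\dots,a+d-1$ deleted. That matrix splits into a lower triangular block on the columns $u\le a$ and an upper triangular block on the columns $u>a$. All diagonal entries have modulus at least $1/2$, so the coefficient has modulus at least $2^{-J}$.

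The vector $(N_{a-1},\dots,N_{a+d-1})$ has a fixed nondegenerate Gaussian law. Equivalence of norms on polynomials gives $\mathbb E[\Gamma_a^2\mid Q]\ge c$. Moreover, $\Gamma_a$ involves only the noises $w_{a-d+1},\dots,w_{a+d-1}$, so the $6d$ minors are independent given $Q$. With $\Gamma_*=\max_a|\Gamma_a|$, inequality (8) yields
$$\mathbb P(\Gamma_*\le z\mid Q)\le Cz^{6d/(d-1)},\qquad\text{hence}\qquad \mathbb E[\Gamma_*^{-6}\mid Q]\le C.$$
The Cauchy–Binet formula gives $\mu\ge\Gamma_*/\|K\|^{J+d-2}$. Each conditional moment of $\|K\|$ is bounded, so Hölder's inequality proves (10).

For $\lambda>0$, define the vector field $V_\lambda=K'(KK'+\lambda I)^{-1}\mathbf e_1$. The entries of $K$ have bounded derivatives in $x$. Differentiating, we find, uniformly in $\lambda$,
$$|V_\lambda|\le\mu^{-1},\qquad |\operatorname{div}V_\lambda|\le C\mu^{-2},\qquad |KV_\lambda|\le1.$$
Let $\varrho$ be the density of $x$. It has Gaussian tails in $w$ and vanishes on the boundary of the range of $Q$. Integration by parts gives
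$$\mathbb E_x[(\operatorname{grad}f)'KV_\lambda]=\mathbb E_x[fZ^\lambda],\qquad Z^\lambda=-\operatorname{div}V_\lambda-V_\lambda'\operatorname{grad}\log\varrho.$$
We have $|Z^\lambda|\le C\mu^{-2}+\mu^{-1}|\operatorname{grad}\log\varrho|$. Each $Q_u$ has Fisher information $\pi^2/\varepsilon^2$, so by (10) this majorant has second moment at most $C\varepsilon^{-2}$.

As $\lambda\to0$, $KV_\lambda\to\mathbf e_1$ and $Z^\lambda$ converges wherever $\mu>0$. Call the limit $Z_1$. Dominated convergence gives (9), and $f\equiv1$ gives $\mathbb EZ_1=0$. □

We now build regressors whose last scalar regression has noise proportional to $O_t$. Divide the times $k\ge0$ into consecutive *epochs*. An epoch starting at $k$ has length $7m$, where
$$m=\lceil(J+d+p+2)/\tau(k)\rceil.$$
Within it, use local time $t=0,\dots,7m-1$, and put
$$\rho=1/m,\qquad \varepsilon=\rho^{s-q}\le1/2.$$
The speed is comparable to $\rho$ throughout the epoch.

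Fix a smooth function $\zeta$ supported in $(1,6)$ and equal to 1 on $[2,5]$. Fix a smooth $\psi\not\equiv0$ supported in $[3,4]$. Let $(\mathcal Iz)_t=\rho\sum_{u=0}^tz_u$. Given a *ripple* $b_t\in[-1,1]$, define
$$Q_t=1+\varepsilon b_t,\qquad P_t=Q_t\,\rho\sum_{u=1}^t\frac{\psi(\rho u)}{Q_{u-1}Q_u},\qquad G=\mathcal I^qQ,\qquad F=\mathcal I^qP,$$
$$\phi(t)=\zeta(\rho t)\operatorname{col}\Big(1,\rho t,\dots,\frac{(\rho t)^{q-1}}{(q-1)!},G_t,F_t\Big). \tag{11}$$
For $d=2$ the monomials are absent. Every sensor uses (11) with its own ripple in each epoch, and has $\phi=0$ at negative times.

**Lemma 5.** *There is $B_0(d,s)$ such that, if $\min\{B,T,1/\omega\}\ge B_0$, these regressors belong to $\mathcal C(\tau)$ for all ripples. Moreover:*

1. *$\delta(t)=(-1)^D\rho^D\psi(\rho t)$, whatever the ripple.*
2. *$\bar w^d(t)$ depends on the ripple and the noise only through $Q_{t-1},Q_t,w_{t-d+1},\dots,w_t$.*
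3. *If $2m+d\le t\le5m$, then $\bar w^d(t)=(-1)^D\rho^{D-d+1}O_t$.*

*Proof.* A window that crosses an epoch boundary has $\Phi=0$. For any other window, factor the cutoff out of the rows and use (4). The monomial columns give a triangular block with diagonal $1,\rho,\dots,\rho^{q-1}$, with zeros below it. Since $\nabla^qG=\rho^qQ$ and $\nabla^qF=\rho^qP$,
$$\delta(t)=(-1)^D\rho^{D-1}(Q_{t-1}P_t-Q_tP_{t-1})\prod_{r=0}^{d-1}\zeta(\rho(t-r)). \tag{12}$$
The bracket equals $\rho\psi(\rho t)$, and the product equals 1 wherever $\psi(\rho t)\ne0$. This proves statement 1. Replacing the last column by $w$ proves statement 3.

On a window, $Q_{t-1}$ and $Q_t$ determine $G$ up to a polynomial of degree less than $q$. After multiplication by the cutoff, such a polynomial lies in the span of the first $q$ columns. This proves statement 2.

For large $T$, each window in (5) contains a full epoch with $\rho$ comparable to $\tau(k)$. By statement 1, that epoch contributes $\rho^{2D}\sum_t\psi(\rho t)^2$. Choosing $\psi\ge1$ on $[3.25,3.75]$ makes this at least $c\rho^{2D-1}$. Thus (5) holds for small $\omega$.

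It remains to verify (2). All constants in this verification depend only on $d$ and $s$. For $\nu>0$ and $e=\lceil\nu\rceil-1$, call a sequence $z$ on the epoch *$\nu$-smooth* if
$$\nabla^rz=O(\rho^r)\quad(r\le e),\qquad \nabla^ez_t-\nabla^ez_u=O(\rho^\nu|t-u|^{\nu-e}).$$
The samples $\psi(\rho t)$ are $\nu$-smooth for every $\nu$. Any sequence of size $O(\rho^\nu)$ is $\nu$-smooth. The operator $\mathcal I$ raises smoothness by one. Now
$$Q=1+O(\varepsilon),\qquad P=\mathcal I\psi(\rho\,\cdot)+O(\varepsilon).$$
Hence $Q$ and $P$ are $(s-q)$-smooth, and $G$ and $F$ are $s$-smooth.

We extend an $s$-smooth sequence $z$ to $[m,6m]$ by a Whitney-type construction. Let $L_u$ be its interpolating polynomial of degree at most $p$ at $u,\dots,u+p$. Fix a smooth $\eta$ equal to 0 near 0 and to 1 near 1. On $[u,u+1]$ set
$$z(t)=L_u(t)+\eta(t-u)\big(L_{u+1}(t)-L_u(t)\big).$$
The pieces join smoothly, and
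$$L_{u+1}(t)-L_u(t)=\binom{t-u-1}{p}\nabla^{p+1}z_{u+p+1}$$
is $O(\rho^s)$ there, together with its derivatives. Newton's interpolation formula gives
$$z^{(r)}=O(\rho^r)\quad(r\le p),\qquad z^{(p)}(t)=\nabla^pz_{u+p}+O(\rho^s),\qquad z^{(p+1)}=O(\rho^s).$$
The last estimate gives the Hölder bound at distances below 1, and the middle one gives it at larger distances.

Multiplication by $\zeta(\rho t)$ preserves these bounds. The result vanishes near the ends of each epoch and $\tau$ is non-increasing, so (2) also holds across epochs. □

### 4.4 The minimax rate

**Theorem 1.** *Consider model (1) with $d\ge2$, $s>d-1$, and any speed profile $\tau$.*

*(i) Under Assumption 1, Algorithm 1 with $\kappa\le\kappa_0$ satisfies*
$$\mathbb E|\hat\theta_i(k)-\theta|^2\le\frac{C(1+|\theta|^2)}{\Lambda(k)}\qquad\text{for all }i\text{ and all }k\ge C/\tau(0).$$

*(ii) Let $\min\{B,T,1/\omega\}\ge B_0(d,s)$. Every decoupled estimator satisfies*
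$$\sup_{\phi\in\mathcal C(\tau),\ |\theta|\le1}\mathbb E|\hat\theta(k)-\theta|^2\ge\frac c{\Lambda(k)}\qquad\text{for all }k\ge0.$$
*If in addition $\sum_t\tau(t)^{2\sigma}<\infty$, then for every decoupled estimator there are fixed regressors in $\mathcal C(\tau)$ and a fixed $\theta$ for which $\hat\theta(k)$ does not converge to $\theta$ in probability.*

*Proof.* For (i), we bound the error by the reciprocal of the weight $v_i(k)$. For (ii), we randomize the ripple and apply Le Cam's two-point method.

**Part (i).** Both $v_i$ and $v_i\hat\theta_i$ obey linear recursions. Unrolling them gives
$$v_i(k)=1+\sum_{l,j}\pi_{lj}g_j\tilde\delta_l(j)^2,\qquad v_i(k)(\hat\theta_i(k)-\theta)=-\theta+\sum_{l,j}\pi_{lj}g_j\tilde\delta_l(j)\tilde w_l(j).$$
The sums run over completed blocks, and $\pi_{lj}\in[0,1]$ is entry $(i,l)$ of $A(k-1)\cdots A(k_{j+1})$.

The noises $\tilde w_l(j)$ are centered. Two of them are independent if their sensors differ or their block indices differ by at least $d$. By Lemma 3, the noise sum has second moment at most
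$$C\sum_{l,j}\pi_{lj}^2g_j\tilde\delta_l(j)^2\le Cv_i(k).$$
Since $v_i(k)\ge1$ is deterministic,
$$\mathbb E|\hat\theta_i(k)-\theta|^2\le\frac{|\theta|^2+C}{v_i(k)}.$$

Let $k\in\mathcal T_{j^*}$. Since $k_j\le3^j/\tau(0)$, the condition $k\ge C/\tau(0)$ ensures $j^*\ge L+H$. Lemma 1 gives $\pi_{lj}\ge\underline a^H$ for $j<j^*-H$. Divide these blocks into runs of length $L$ and apply Lemma 2 to each complete run. Consecutive $g_j$ differ by a bounded factor, so
$$v_i(k)\ge1+c\sum_{j\le j^*}g_j.$$
Finally, $\sum_{t\in\mathcal T_j}\tau(t)^{2\sigma}\le2g_j$, which gives $v_i(k)\ge c\Lambda(k)$.

**Part (ii).** Use the regressors (11) and the parameter $\theta=a\mathbf e_d$ with $a\ge0$. Stack the variables $\bar w_i^d(t)$ and $\delta_i(t)$, over all sensors and all times up to $k$, into vectors $\xi$ and $\delta$. By Lemma 5, $\delta$ does not depend on the ripples. The estimate of $\theta^d$ is therefore a fixed function of $\xi+a\delta$. Denote the law of this vector by $\mathbb P_a$. We claim that, for a suitable law of the ripples,
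$$\sup_S|\mathbb P_a(S)-\mathbb P_0(S)|\le C_1a\sqrt{\Lambda(k)}. \tag{13}$$

If $\sigma=0$, take zero ripples. The Kullback–Leibler divergence between the laws of the raw data is at most $Ca^2(k+1)$, and Pinsker's inequality gives (13).

If $\sigma>0$, draw all ripple entries independently as in Lemma 4. Consider a coordinate $(i,t)$ where $\delta$ is nonzero. In local time, $3m\le t\le4m$. By Lemma 5, the variables $x$ of Lemma 4 affect only coordinates $t,\dots,t+J+d-2$ of sensor $i$. Statement 3 of that lemma applies to all of these. For any compactly supported $C^1$ function $f$, identity (9) thus gives
$$\delta_i(t)\,\mathbb E[\partial_{i,t}f(\xi+a\delta)]=\rho^{d-1}\psi(\rho t)\,\mathbb E[f(\xi+a\delta)Z_{i,t}].$$
Summing over sensors, epochs and times, we obtain
$$\frac d{da}\mathbb Ef(\xi+a\delta)=\mathbb E[f(\xi+a\delta)Z],\qquad Z=\sum\rho^{d-1}\psi(\rho t)Z_{i,t}.$$
Each summand is centered and independent of all but a bounded number of the others. Moreover,
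$$\rho^{d-1}/\varepsilon=\rho^{2d-3-s}=\rho^\sigma.$$
Hence $\mathbb EZ^2\le C\Lambda(k)$. Integration in $a$ yields
$$|\mathbb E_af-\mathbb E_0f|\le Ca\sqrt{\Lambda(k)}\,\|f\|_\infty.$$
These test functions determine the total variation norm, so (13) follows.

We may take $C_1\ge1$. With $a=1/(2C_1\sqrt{\Lambda(k)})$, inequality (13) gives
$$\mathbb P_0(\hat\theta^d(k)\ge a/2)+\mathbb P_a(\hat\theta^d(k)<a/2)\ge1/2. \tag{14}$$
For one of the two parameters, the mean-square error averaged over ripples is at least $a^2/16$. Every ripple gives a member of $\mathcal C(\tau)$, so the lower bound follows.

If $\Lambda(\infty)<\infty$, take $a=1/(2C_1\sqrt{\Lambda(\infty)})$. Then (14) holds for all $k$. If the estimator converged in probability for every ripple and both parameters, the left side would tend to zero by bounded convergence. This is a contradiction. □

**Remark 1.** Without the ripple, $O_t=\nabla^{d-1}w_t$, which almost disappears under a smooth average. The ripple adds a term of size $\varepsilon$ that does not telescope. The signal has size $\rho^{d-1}$, so the information per sample is at most of order $(\rho^{d-1}/\varepsilon)^2$.

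**Remark 2.** The algorithms of Yan and Ishii (2023b) contract the mean error with gains $\alpha(k)\delta_i^2/(\mu_i+\delta_i^2)$, where $\alpha(k)\le1$ and the $\mu_i>0$ are fixed. If $\sum_t\tau(t)^{d(d-1)}<\infty$, these gains are summable and less than 1, so a common initial error is never forgotten.

Discarding the overlap between windows is also costly. With zero ripples, the $O_t$ from prescribed disjoint windows are independent Gaussians of variance at least $R_i$. The same two-point argument shows that decoupled estimation from such windows needs $\sum_t\tau(t)^{2(d-1)}=\infty$. Since $\sigma<d-1$, reusing measurements strictly enlarges the set of admissible profiles.

### 4.5 Extensions beyond decoupled estimators

The raw data do not suffer the loss in Theorem 1. At the end of block $j$, let $\nu=\lceil m_j/d\rceil$ and split the last $d\nu$ samples into $d$ consecutive groups of size $\nu$. Average $\phi_i$ and $y_i$ within each group. Apply DREM to these $d$ averages, and divide the resulting regression by $(\nu\tau_j)^D$.

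**Corollary 1.** *Under Assumption 1 and with $\kappa\le\kappa_0$, run Algorithm 1 on these regressions with $g_j=1/\tau_j$. For every $s>d-1$,*
$$\mathbb E|\hat\theta_i(k)-\theta|^2\le C(1+|\theta|^2)/k\qquad\text{for }k\ge C/\tau(0).$$

*Proof.* The $r$-th difference of the group averages is $\nu^r$ times a convex combination of vectors $\nabla^r\phi_i(t)$. These times lie in $\mathcal T_j$, because $(r+1)(\nu-1)\le m_j-1$. So Lemma 2 supplies the excitation.

The adjugate is bounded, $\nu\tau_j\ge\kappa/d$, and each averaged noise has variance $R_i/\nu$. The mixed noise therefore has variance $O(\tau_j)$. It involves only samples from $k_j-d+1$ to $k_{j+1}-1$. The proof of Theorem 1(i) now applies with $\sigma$ replaced by 0. □

A sensor also knows its full regressor and could use it to tune a scalar gain. This does not improve the rate, as the next result shows. Its proof is in Appendix A.

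**Proposition 1.** *Let $d-1<s<2d-3$, and let $B$, $T$, $1/\omega$ be large enough in terms of $d$ and $s$. There is a single regressor family in $\mathcal C(\tau)$ on which every estimator*
$$\hat\theta=\theta_0+\sum_i\sum_{t=0}^k\alpha_{it}\bar y_i(t),$$
*with deterministic $\theta_0\in\mathbb R^d$ and $\alpha_{it}\in\mathbb R$, satisfies $\sup_{|\theta|\le1}\mathbb E|\hat\theta-\theta|^2\ge c/\Lambda(k)$. The coefficients may depend on the entire regressor sequences.*

## 5 Examples

In both examples the class constants are as in Theorem 1(ii).

### 5.1 Sensors that slow down

Let $\tau(k)=(1+k)^{-\beta}$ with $0\le\beta\le1$. As $k\to\infty$, the minimax error of decoupled estimators has order
$$\begin{cases}k^{-(1-2\beta\sigma)},&2\beta\sigma<1,\\ 1/\log k,&2\beta\sigma=1,\\ 1,&2\beta\sigma>1.\end{cases}$$

Take $d=10$, the dimension of the temperature example of Yan and Ishii. Their update needs $\beta\le1/90$, and decoupled estimation from disjoint windows needs $\beta\le1/18$. With $s=12$, decoupled estimation is possible exactly for $\beta\le1/10$. With $s\ge17$, Algorithm 1 has error $O(1/k)$ for every $\beta\le1$.

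### 5.2 Faster sampling of a fixed experiment

Let $\tau$ be a constant sampling period. Fix a sufficiently long physical duration $X$, so that $k=\lfloor X/\tau\rfloor$. Cooperative PE holds for each $\tau$. Since our constants are uniform in the profile, the minimax error of decoupled estimators has order
$$\min\{1,\ \tau^{1-2\sigma}/X\}.$$
It tends to zero as $\tau\to0$ exactly when $s>2d-7/2$. For $d=3$ and $2<s\le5/2$, the worst-case error stays bounded away from zero however many samples are taken. On the same data, the estimator of Corollary 1 has error $O(\tau/X)$.

## 6 Conclusion

For deterministic regressors of smoothness $s>d-1$, we have found the minimax rate attainable from the separate scalar regressions of DREM with $d$ consecutive samples. A diffusion algorithm reaches this rate on jointly connected digraphs. When $s\ge2d-3$, overlapping windows compensate for the small determinants up to a constant factor. Below this threshold, no decoupled choice of combination and adaptation steps avoids the loss, but averaging before mixing does.

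## Appendix A. Proof of Proposition 1

Write $c_t=\cos(\pi t/2)$ and $s_t=\sin(\pi t/2)$. Use (11) with
$$Q_t=1,\qquad P_t=\rho t+\varepsilon s_t.$$
These sequences are $(s-q)$-smooth, so (2) follows as in Lemma 5. The bracket in (12) equals $\rho+\varepsilon\nabla s_t$. It is at least $\rho$ at two of every four instants, which gives (5).

Put $\lambda=\rho/\varepsilon\ge1$ and consider the variations
$$\dot Q_t=\lambda c_t,\qquad \dot P_t=\lambda\rho t\,c_t+(\varepsilon-\lambda\rho)s_t.$$
Since $c_{t-1}s_t-c_ts_{t-1}=1$ and $c_{t-1}+c_t=\nabla s_t$, the first variation of the bracket is
$$\dot Q_{t-1}P_t-\dot Q_tP_{t-1}+\nabla\dot P_t=\rho+\varepsilon\nabla s_t. \tag{15}$$
This is the bracket itself.

In the basis $c_t,s_t,\rho tc_t,\rho ts_t$, the operator $\nabla$ has a block triangular matrix whose inverse is bounded uniformly in $\rho$. We can therefore solve $\nabla^q\dot G=\rho^q\dot Q$ and $\nabla^q\dot F=\rho^q\dot P$ on the epoch with
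$$|\dot G|+|\dot F|\le C\rho^q\lambda=C\rho^\sigma.$$
Set $u(t)=\zeta(\rho t)\operatorname{col}(0,\dots,0,\dot G_t,\dot F_t)$ at every sensor. Formula (12) uses only the $q$-th differences of the last two columns. By (15), the derivative of each $\delta_i(t)$ in the direction $u$ equals $\delta_i(t)$. By multilinearity, the same derivative is the sum over $\ell$ of $\bar w_i^\ell(t)$ evaluated at the noise sequence $w_i=u^\ell$.

Write the noise in $\hat\theta^\ell$ as $\langle z^\ell,w\rangle$, where the inner product runs over sensors and times up to $k$. Put $\Delta=\sum_{i,t}\alpha_{it}\delta_i(t)$. Then
$$\Delta=\sum_\ell\langle z^\ell,u^\ell\rangle,\qquad\text{so}\qquad \Delta^2\le C\Lambda(k)\sum_\ell|z^\ell|^2.$$
The total variance of $\hat\theta$ is thus at least $c\Delta^2/\Lambda(k)$. Its bias is $\theta_0+(\Delta-1)\theta$. The worst-case error is therefore at least
$$(\Delta-1)^2+c\Delta^2/\Lambda(k).$$
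Since $\max\{|\Delta-1|,|\Delta|\}\ge1/2$ and $\Lambda(k)\ge1$, the claim follows. □
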